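# Characterizing the Program Expressive Power of Existential Rules under Finite Entailment and Finite Controllability

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of existential rules determines two ontologies: the database-query pairs entailed over all models, and those entailed over finite models. For tuple-generating dependencies (TGDs) and disjunctive TGDs, Zhang characterized the first. We characterize the two jointly. As in his work, the data and query schemas are disjoint, and rules may use auxiliary symbols. We also show that an ontology for conjunctive queries is defined by a finitely controllable finite set of TGDs if and only if it is decidable, is closed under constant substitutions, and has finite countermodels of recursively bounded size over the query schema. The rule sets we construct are finitely controllable for all databases and queries, including those that use the auxiliary symbols. As an application, every bounded treewidth set of TGDs is equivalent, after renaming the database relations, to a finitely controllable one.

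## 1 Introduction

In ontology-mediated query answering (OMQA), a query is evaluated over all models of a database and an ontology. Ontologies are often written as existential rules, in particular as tuple-generating dependencies (TGDs) or disjunctive TGDs (DTGDs). If the world being described is finite, only finite models should count. The two readings can give different answers, and both are undecidable.

A rule set for which they always agree is called *finitely controllable*, and query answering is then decidable. Inclusion dependencies (Rosati 2011), guarded TGDs (Bárány, Gottlob and Otto 2014) and sticky TGDs (Gogacz and Marcinkowski 2017) are finitely controllable. Bounded treewidth sets in general are not (Ostropolski-Nalewaja and Thomazo 2026). We ask which knowledge can be represented by some finitely controllable rule set.

For a fixed query, the expressive power of existential rules is well understood. Rudolph and Thomazo (2015) showed that TGDs define exactly the recursively enumerable classes of databases closed under homomorphisms. Bourgaux et al. (2021) showed that TGDs with a terminating chase define exactly the decidable ones.

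The *program expressive power* (Arenas, Gottlob and Pieris 2014) concerns all queries at once, so that an ontology becomes a set of database-query pairs. Here chase termination is too restrictive, since it cannot even assert the existence of arbitrarily long paths without asserting a cycle. Zhang, Zhang and You (2016) proved that disjunctive rules with equality define all recursively enumerable ontologies. Zhang (2021, Theorems 6, 8 and 13) determined which of these are defined by DTGDs and by TGDs. These results concern unrestricted entailment only. To our knowledge, no characterization was known for finite entailment or for finitely controllable rule sets.

We work in Zhang's setting, with disjoint data and query schemas and arbitrary auxiliary symbols. Schemas are finite, and data and query symbols have positive arity. We make three contributions.

1. We determine all pairs $(O,O')$ such that one finite set of DTGDs, or of TGDs, defines $O$ over all models and $O'$ over finite models (Theorems 3 and 9). Zhang's three theorems follow by letting $O'$ contain every pair.
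2. We characterize the ontologies defined by finitely controllable DTGDs and TGDs (Theorem 12). Decidability and the existence of finite countermodels are not enough: the size of the countermodels must be recursively bounded (Proposition 14).
3. We prove that finitely controllable TGDs have strictly greater program expressive power than bounded treewidth sets. For conjunctive queries, they subsume every first-order ontology with countermodels of finite treewidth (Theorem 15 and Corollary 17).

## 2 Preliminaries

**Databases and Instances.** Schemas are finite. An *instance* is a countable set of facts over constants and nulls. A *database* is a finite instance without nulls. We write $adom(I)$ for the constants of $I$ and $term(I)$ for its terms. For a schema or a set of terms $X$, $I|_X$ consists of the facts of $I$ over $X$.

A *homomorphism* from $I$ to $J$ is a map $h$ on terms with $h(I)\subseteq J$. We write $I\to_A J$ if some homomorphism fixes the constants in $A$. In a direct product of instances, we identify $(a,\dots,a)$ with the constant $a$ and regard all other tuples as nulls.

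**Queries.** A *BCQ* is an existentially closed, nonempty conjunction of relational atoms, possibly with constants. A *UCQ* is a nonempty finite disjunction of BCQs.

We fix disjoint schemas $\mathscr D$ and $\mathscr Q$ whose symbols have positive arity. A pair $(D,q)$ is *legal* if $D$ is a nonempty $\mathscr D$-database and $q$ is a $\mathscr Q$-UCQ with constants in $adom(D)$.

**Existential Rule Languages.** A *DTGD* is a constant-free sentence
$$\forall\bar x\forall\bar y\,\big(\phi(\bar x,\bar y)\to\exists\bar z\,(\psi_1(\bar x,\bar z)\vee\dots\vee\psi_k(\bar x,\bar z))\big),$$
where $k\ge1$, $\phi$ and the $\psi_i$ are conjunctions of relational atoms, and all of $\bar x$ occurs in $\phi$. The body $\phi$ may be empty. A *TGD* has $k=1$.

We write $D\cup\Sigma\models q$ if every model of $\Sigma$ containing $D$ satisfies $q$, and $D\cup\Sigma\models_{\rm fin}q$ if every finite one does. The set $\Sigma$ is *finitely controllable* if these relations agree for all databases and UCQs over $\mathscr D$, $\mathscr Q$ and all further symbols of $\Sigma$.

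**OMQA-ontologies.** For a set $O$ of legal pairs, let $O(D)=\{q:(D,q)\in O\}$. Following Zhang, Zhang and You (2016), we call $O$ a *UCQ-ontology* if:

- each $O(D)$ is closed under conjunction and implication;
- $(D,q)\in O$ implies $(D',q)\in O$ whenever $D$ has an injective homomorphism to $D'$ fixing the constants of $q$;
- $O$ is closed under injective renamings of constants.

*CQ-ontologies* are defined in the same way with BCQs only. For them, all notions below refer to BCQs.

An ontology $O$ is *closed under constant substitutions* if $(D,q)\in O$ implies $(\tau(D),\tau(q))\in O$ for every map $\tau$ on constants. In that case
$$q\in O(D)\ \text{ and }\ \tau(D)\subseteq D'\quad\text{imply}\quad \tau(q)\in O(D').\tag{$*$}$$
A UCQ-ontology *admits query constructivity* if $p\vee q\in O(D)$ implies $p\in O(D)$ or $q\in O(D)$. Both properties are from Zhang (2021).

A rule set $\Sigma$ *defines* $O$ if $O$ consists of the legal pairs with $D\cup\Sigma\models q$. It *defines the pair* $(O,O')$ if, in addition, $O'$ consists of the legal pairs with $D\cup\Sigma\models_{\rm fin}q$.

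**Countermodels.** A *countermodel* for a legal pair $(D,q)$ in $O$ is a $\mathscr Q$-instance that satisfies every query in $O(D)$ but not $q$. We may assume that its constants lie in $adom(D)$.

We say that $O$ has **recursively bounded countermodels** if there is a partial recursive function $f$, defined exactly on the legal pairs outside $O$, such that each such pair $(D,q)$ has a countermodel with at most $f(D,q)$ facts.

This property mentions neither rules nor auxiliary symbols. For decidable $O$, it says that countermodel size is bounded by a total recursive function of the size of $(D,q)$.

**Lemma 1.** *Let $O$ be a UCQ-ontology.*

1. *Every legal pair outside $O$ has a countermodel.*
2. *If $O$ has recursively bounded countermodels, then some algorithm halts exactly on the legal pairs outside $O$ and returns a finite countermodel for each.*

Proofs omitted from the main text are in the appendix. For a CQ-ontology $O$, let $O^\vee$ consist of the legal pairs $(D,q)$ such that some disjunct of $q$ lies in $O(D)$.

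**Lemma 2.** *$O^\vee$ is a UCQ-ontology that admits query constructivity and agrees with $O$ on BCQs. Recursive enumerability, closure under constant substitutions and recursively bounded countermodels each pass from $O$ to $O^\vee$.*

*Proof.* A BCQ that implies a UCQ implies one of its disjuncts, so $O^\vee$ is closed under implication. If $M_i$ is a countermodel for $(D,q_i)$ in $O$, then $\prod_iM_i$ is a countermodel for $(D,\bigvee_iq_i)$ in $O^\vee$, with at most $\prod_i|M_i|$ facts. The other claims are immediate. ∎

## 3 DTGDs

**Theorem 3.** *A pair $(O,O')$ of UCQ-ontologies is defined by a finite set of DTGDs iff*

1. *$O\subseteq O'$, and both are closed under constant substitutions;*
2. *$O$ is recursively enumerable; and*
3. *$O'$ has recursively bounded countermodels.*

*Proof of "only if".* Let $\Sigma$ define $(O,O')$. Clearly $O\subseteq O'$, and Condition 2 follows from the completeness of first-order logic. For Condition 3, search for a finite model of $D\cup\Sigma$ refuting $q$ and return its size. Its $\mathscr Q$-part is a countermodel in $O'$.

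Now let $I$ be a model of $\tau(D)\cup\Sigma$ refuting $\tau(q)$. Take the constants of $D$ and a null $n_t$ for each $t\in term(I)$. Put $\pi(c)=\tau(c)$ and $\pi(n_t)=t$. Since $\pi$ is onto and $\Sigma$ is equality-free, $\{\alpha:\pi(\alpha)\in I\}$ is a model of $\Sigma$. It contains $D$, refutes $q$, and is finite if $I$ is. Hence both ontologies are closed under constant substitutions. ∎

For the converse, fix $(O,O')$ satisfying Conditions 1–3. A *template* is a pair $(D,M)$, with $D$ a nonempty $\mathscr D$-database, in which $M$ is either

- the output of the algorithm of Lemma 1 for $O'$ on some pair $(D,q)$, or
- the set of all $\mathscr Q$-facts over $adom(D)$.

The templates are recursively enumerable. In each of them, $M$ is finite and satisfies $O'(D)$, hence also $O(D)$.

The construction has two layers. Outer rules generate a tree of *worlds*. In each world, an inner program walks towards the root, enumerating $O$ and asserting the queries it finds. It may stop early, but only by asserting a template. In a finite model the walk can run into a cycle, and then the program must either stop early or assert everything.

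### The Inner Program

The *input symbols* are those of $\mathscr D$ together with $Start(u)$, $Prev(u,x,v)$ and $New(u,y,z)$. The argument places shown as $u$ or $v$ are *position places*. The other places of input symbols are *object places*.

A *trace* of length $n$ consists of facts $Start(u_0)$, $Prev(u_j,a_j,u_{j+1})$ and $New(u_j,y_j,z_j)$ for $j<n$. Its *word* is $a_0\cdots a_{n-1}$. Its terms need not be distinct, and it is *cyclic* if $u_i=u_j$ for some $i<j\le n$.

Let $D$ be a nonempty $\mathscr D$-database and $A=adom(D)$. A *frame* over $D$ is a finite instance
$$B=D\cup\{Start(w)\}\cup G\cup\{New(u,y_u,z_u):u\in U\}.$$
Here $w\in U$, the set $G$ consists of facts $Prev(u,x,v)$ with $u,v\in U$, and the $y_u,z_u$ are distinct nulls that occur nowhere else. We view $Prev(u,x,v)$ as an edge from $u$ to $v$ with label $x$.

Let $U_j$ be the set of endpoints of walks of length $j$ from $w$. The frame is *$n$-regular* if $U_0,\dots,U_n$ are pairwise disjoint and, for each $j\le n$, all edges leaving $U_j$ have the same label $a_j\in A$.

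A $\mathscr Q$-instance $M$ *bounds* a rule set $\Gamma$ on $B$ if $\Gamma$ has a finite model $N\supseteq B$ with
$$N|_{\mathscr Q}\to_A M\qquad\text{and}\qquad term(N|_{\mathscr Q})\subseteq A\cup\{y_u,z_u:u\in U\}.$$

A finite set $\Gamma$ of DTGDs with nonempty bodies is *adequate* if the following hold for all such $D$.

- **(A1)** For each $q\in O(D)$ there is $\sigma\in A^*$ such that every model of $D\cup\Gamma$ containing a trace with word $\sigma$ satisfies $q$. Every model of $D\cup\Gamma$ containing a cyclic trace satisfies $O'(D)$.
- **(A2a)** If $M$ satisfies $O(D)$, then for every $n$ it bounds $\Gamma$ on each $n$-regular frame over $D$ in which no edge leaves $U_n$.
- **(A2b)** For each template $(D,M)$ there is an $n$ such that $M$ bounds $\Gamma$ on every $n$-regular frame over $D$.
- **(A3)** Let $\iota$ be a homomorphism from any finite instance $B$ over the schema of $\Gamma$ to a model $I$ of $\Gamma$. Then $\iota$ extends to a homomorphism from a finite model $N\supseteq B$ of $\Gamma$ to $I$. Moreover, terms that occur in $B$ only in position places of input facts do not occur in $N|_{\mathscr Q}$.

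We now construct an adequate set $\Pi$ without existential quantifiers.

*Coding $O$.* Let $\varphi_0,\varphi_1,\dots$ effectively list the formulas built with $\wedge$ and $\vee$ from atoms $S(\bar\jmath)$, where $S\in\mathscr D\cup\mathscr Q$ and $\bar\jmath$ is a tuple of natural numbers. Enumerate $O$ as pairs $(D_e,q_e)$.

Replace the constants of $D_e$ injectively by even numbers. Replace the variables of $q_e$ injectively by odd numbers used for no other $e$. The conjunction of $D_e$ becomes a formula $\beta_e$, and $q_e$ without its quantifiers becomes a formula $\eta_e$.

Let $Even$ and $Odd$ have their usual meanings, and let $Atom_S(i,\bar\jmath)$ mean $\varphi_i=S(\bar\jmath)$. Let $Cl(i,j,k,l)$ mean that the sequent $\varphi_i,\varphi_j\Rightarrow\varphi_k,\varphi_l$ has one of the forms
$$\varphi,\psi\Rightarrow\varphi\wedge\psi;\quad \varphi\wedge\psi\Rightarrow\varphi;\quad \varphi\wedge\psi\Rightarrow\psi;\quad \varphi\vee\psi\Rightarrow\varphi,\psi;\quad \beta_e\Rightarrow\eta_e,$$
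where a single formula on either side is written twice.

*Coding templates.* Effectively give the templates distinct numbers, so that template $(D,M)$ with number $m$ has at most $m+1$ terms. Rename its terms by an injection $\rho_m$ into $\{0,\dots,m\}$. For template numbers $m$ and tuples $\bar\jmath$ over $\{0,\dots,m\}$, define:

- $No_R(m,\bar\jmath)$ iff $R(\bar\jmath)\notin\rho_m(D)$, for $R\in\mathscr D$;
- $Yes_Q(m,\bar\jmath)$ iff $Q(\bar\jmath)\in\rho_m(M)$, for $Q\in\mathscr Q$.

*The machine.* All these relations are recursively enumerable. We use a deterministic counter machine that starts with zero counters and never halts. Besides increment and test-and-decrement, it has two kinds of instruction that leave the counters unchanged. An instruction *emit $X$* outputs the contents of the first counters as a tuple of $X$. An instruction *offer* outputs the first counter.

We program the machine to emit exactly the tuples of the relations above and to offer exactly the template numbers. It offers $m$ only after emitting all $No$- and $Yes$-tuples for $m$. At time $t$, every counter is at most $t$.

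*The rules.* In a rule body, $Dom(x)$ abbreviates an atom $R(\dots,x,\dots)$ with $R\in\mathscr D$ and fresh variables elsewhere. All expansions of this abbreviation are included. Expressions such as $Den(\bar\jmath,\bar x)$ and $Dom(\bar x)$ are componentwise conjunctions. Throughout, $R$ ranges over $\mathscr D$ and $Q$ over $\mathscr Q$.

The first group of rules runs the machine along a trace. Its initial instruction is $\ell_0$.
$$\begin{array}{ll}
\text{(P1)}& Start(u)\to Conf_{\ell_0}(u,u,\dots,u)\\
\text{(P2)}& Conf_\ell(t,\bar c)\wedge Succ(t,t')\wedge\theta\to Conf_{\ell'}(t',\bar c')\\
\text{(P3)}& Conf_\ell(t,\bar c)\to X(c_1,\dots,c_k)\quad\text{if $\ell$ emits the $k$-ary $X$}\\
\text{(P4)}& Conf_\ell(t,\bar c)\to Go(t)\vee Sel(c_1)\quad\text{if $\ell$ is an offer}\\
& Conf_\ell(t,\bar c)\to Go(t)\quad\text{otherwise}\\
\text{(P5)}& Go(t)\wedge Prev(t,x,t')\to Succ(t,t')\\
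\text{(P6)}& Succ(t,t')\to Lt(t,t');\qquad Lt(t,t')\wedge Lt(t',t'')\to Lt(t,t'')\\
& Lt(t,t)\wedge Dom(\bar x)\to Q(\bar x)
\end{array}$$
There is one rule (P2) for each transition from $\ell$ to $\ell'$:

- For an increment of counter $i$, $\theta$ is $Succ(c_i,d)$. For a decrement, it is $Succ(d,c_i)$. In both cases $\bar c'$ has $d$ in place of $c_i$.
- For a successful zero test, $\theta$ is $Start(c_i)$. For an emission or offer, $\theta$ is empty. In these cases $\bar c'=\bar c$.

The second group applies the enumerated pairs of $O$.
$$\begin{array}{ll}
\text{(P7)}& Even(j)\wedge Prev(j,x,j')\to Den(j,x)\\
& Odd(j)\wedge New(j,y,z)\to Den(j,y)\\
\text{(P8)}& Atom_R(i,\bar\jmath)\wedge Den(\bar\jmath,\bar x)\wedge R(\bar x)\to True(i)\\
& Cl(i,j,k,l)\wedge True(i)\wedge True(j)\to True(k)\vee True(l)\\
& Atom_Q(i,\bar\jmath)\wedge Den(\bar\jmath,\bar x)\wedge True(i)\to Q(\bar x)
\end{array}$$

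The third group guesses a homomorphism from the database to a selected template, and asserts the template.
$$\begin{array}{ll}
\text{(P9)}& Sel(m)\wedge Dom(x)\to Le(m,x)\\
& Le(j',x)\wedge Succ(j,j')\to H(j',x)\vee Le(j,x)\\
& Le(j,x)\wedge Start(j)\to H(j,x);\qquad New(j,y,z)\to H(j,z)\\
\text{(P10)}& Sel(m)\wedge No_R(m,\bar\jmath)\wedge H(\bar\jmath,\bar x)\wedge R(\bar x)\wedge Dom(\bar y)\to Q(\bar y)\\
& Sel(m)\wedge Yes_Q(m,\bar\jmath)\wedge H(\bar\jmath,\bar x)\to Q(\bar x)
\end{array}$$

Let $\Pi$ consist of (P1)–(P10). Among the places of its non-input symbols, the object places are those of $\mathscr Q$ and the second places of $Den$, $Le$ and $H$. All others are position places. Each variable of a rule occurs in places of one sort only.

**Proposition 4.** *$\Pi$ is adequate.*

### The Outer Rules

Let $\Gamma$ be adequate. For each symbol $P$ of $\Gamma$, including the input symbols and those of $\mathscr Q$, introduce $P^+$ with an extra first argument. The symbols $P^+$, $Anc$ and $Out_Q$ are *indexed*, and their first argument is the *index*. The set $\Sigma(\Gamma)$ consists of the following rules.
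$$\begin{array}{ll}
\text{(W1)}& \to\exists w\,(Root(w)\wedge World(w));\qquad \to\exists w\,(Sink(w)\wedge World(w))\\
\text{(W2)}& World(w)\wedge Dom(x)\to\exists w'\,(Next(w,x,w')\wedge World(w'))\\
& Sink(w)\wedge Dom(x)\to Next(w,x,w)\\
\text{(W3)}& World(w)\to Start^+(w,w)\wedge Anc(w,w)\\
& World(w)\wedge R(\bar x)\to R^+(w,\bar x)\\
& Anc(w,u)\wedge Next(v,x,u)\to Anc(w,v)\wedge Prev^+(w,u,x,v)\\
\text{(W4)}& Anc(w,u)\to\exists y\exists z\,New^+(w,u,y,z)\\
\text{(W5)}& \text{each rule of $\Gamma$, with every $P(\bar x)$ replaced by $P^+(w,\bar x)$, $w$ fresh}\\
\text{(W6)}& Q^+(w,\bar x)\to Out_Q(w,\bar x)\\
& Next(w,y,w')\wedge Out_Q(w',\bar x)\to Out_Q(w,\bar x)\\
& Root(w)\wedge Out_Q(w,\bar x)\to Q(\bar x)\\
\text{(W7)}& S(\bar x)\to All(x_i)\quad\text{for each symbol $S$ of $\Sigma(\Gamma)$ and each $i$}\\
& Sink(w)\wedge All(\bar x)\to S(w,\bar x)\quad\text{for each indexed $S$}
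\end{array}$$
If $\Gamma$ consists of TGDs, so does $\Sigma(\Gamma)$. By (W7), every fact indexed by a sink holds in a model. This will be used in Section 5.

For an instance $I$ and a term $w$, put
$$I[w]=\{P(\bar x):P^+(w,\bar x)\in I\},\qquad I\langle w\rangle=\{Q(\bar x):Out_Q(w,\bar x)\in I\}.$$

**Lemma 5.** *Let $D$ be a nonempty $\mathscr D$-database, let $I$ be a model of $D\cup\Sigma(\Gamma)$, and let $World(w)\in I$. Then $I\langle w\rangle$ satisfies $O(D)$. If $I$ is finite, then $I\langle w\rangle$ satisfies $O'(D)$.*

*Proof.* Take any word $a_0\cdots a_{n-1}$ over $adom(D)$. By (W2) there are worlds $w=u_n,\dots,u_0$ with $Next(u_{j+1},a_j,u_j)\in I$. By (W3)–(W5), $I[u_0]$ is a model of $D\cup\Gamma$ containing a trace with this word. By (W6), its $\mathscr Q$-facts lie in $I\langle w\rangle$. If $I$ is finite and $n\ge|term(I)|$, the trace is cyclic. Both claims now follow from (A1). ∎

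We next describe how to assemble models. Start with an instance $K_0$ that satisfies (W1) and (W2).

1. Close $K_0$ under (W3). For each fact $Anc(w,u)$, add $New^+(w,u,y,z)$ with two fresh nulls. Call the result $K$.
2. For each $w$ with $K[w]\neq\emptyset$, choose a model $N_w\supseteq K[w]$ of $\Gamma$ whose additional terms are fresh nulls. Put $N_w=\emptyset$ for other $w$.
3. Add $P^+(w,\bar x)$ to $K$ for all $P(\bar x)\in N_w$, and close under (W6) and (W7). Call the result $J$.

The nulls introduced for $w$ in Steps 1 and 2 are *private* to $w$. Suppose that $K_0|_{\mathscr D}$ is a nonempty database $D$ and that the world $w$ is not an index in $K_0$. Then $K[w]$ is a frame over $D$. Its edges are the reversed $Next$-edges that lie on walks to $w$.

**Lemma 6.** *$J$ is a model of $\Sigma(\Gamma)$, and is finite if $K_0$ and all $N_w$ are finite. If $Out_Q(w,\bar x)\in J$, then a possibly empty $Next$-path leads from $w$ to a term $w'$ such that $w'$ is a sink, or $Out_Q(w',\bar x)\in K_0$, or $Q(\bar x)\in N_{w'}$.*

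*Proof.* The closure in Step 3 adds only $Out$-facts, $\mathscr Q$-facts, $All$-facts and facts indexed by sinks. So (W1) and (W2) remain true. For an index $w$ that is not a sink, (W3) and (W4) remain true, and (W5) holds because $J[w]=N_w$. For a sink, the heads of (W3)–(W5) hold by (W7). The other claims follow from the construction and the form of (W6). ∎

We call such a $w'$ an *origin* of the fact.

To obtain finite models, we fold the tree of worlds. Let $A$ be finite and nonempty. Identify two distinct words over $A$ if both are longer than $n$, their lengths agree modulo $n+1$, and their last $n+1$ letters agree.

The finite graph $T_n(A)$ has the resulting classes as worlds, $[\varepsilon]$ as its top node, and edges $Next([\sigma],a,[\sigma a])$. Classes of words longer than $n$ are *deep*. The other nodes form a tree, and successors of deep nodes are deep.

**Lemma 7.** *Let $K_0|_{\mathscr D}$ be a nonempty database $D$, and let $A=adom(D)$. Suppose that $K_0$ contains a copy of $T_n(A)$ whose nodes, apart from the top node, occur in no other facts of $K_0$. Then $K[w]$ is $n$-regular for each deep node $w$ of the copy.*

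*Proof.* Let $w=[\sigma]$ and $j\le n$. If a walk with labels $b_1\cdots b_j$ leads from $[\sigma']$ to $w$, then $[\sigma'b_1\cdots b_j]=[\sigma]$. So $\sigma'$ is nonempty and $|\sigma'|\equiv|\sigma|-j\pmod{n+1}$. Thus $U_0,\dots,U_n$ lie in the copy, avoid its top node and are pairwise disjoint. In the same way, the label of any $Next$-edge into $[\sigma']$ is the $(j+1)$-st letter of $\sigma$ from the end. ∎

### Characterization

The next proposition and Proposition 4 complete the proof of Theorem 3.

**Proposition 8.** *If $\Gamma$ is adequate, then $\Sigma(\Gamma)$ defines $(O,O')$.*

*Proof.* Apply Lemma 5 to a root. It shows that all pairs in $O$ are entailed and all pairs in $O'$ are finitely entailed.

Let $(D,q)\notin O$ be legal, let $A=adom(D)$, and take a countermodel $M$ by Lemma 1. Let $K_0$ consist of:

- the database $D$;
- the tree of worlds $A^*$, with edges $Next(\sigma,a,\sigma a)$ and the fact $Root(\varepsilon)$;
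- a separate world $s$, with $Sink(s)$ and $Next(s,a,s)$ for $a\in A$.

For each $w$ in the tree, (A2a) applies to $K[w]$ with $n=|w|$. It provides $N_w$ with $N_w|_{\mathscr Q}\to_A M$. Let $N_s$ contain all facts over $term(K[s])$.

The sink is not reachable from the root. By Lemma 6, $J|_{\mathscr Q}$ is therefore the union of the instances $N_w|_{\mathscr Q}$ for $w$ in the tree. These share only terms in $A$, so $J|_{\mathscr Q}\to_A M$. Hence $J$ refutes $q$.

Now let $(D,q)\notin O'$ be legal. Take a template $(D,M)$ such that $M$ refutes $q$, and take $n$ from (A2b). Repeat the construction with $T_n(A)$ in place of the tree. For deep worlds use (A2b) and Lemma 7, and for the other worlds of $T_n(A)$ use (A2a). This gives a finite model of $D\cup\Sigma(\Gamma)$ that refutes $q$. ∎

## 4 TGDs

### Characterization

**Theorem 9.**

1. *A pair of UCQ-ontologies is defined by a finite set of TGDs iff it satisfies Conditions 1–3 of Theorem 3 and both ontologies admit query constructivity.*
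2. *A pair of CQ-ontologies is defined by a finite set of TGDs iff it satisfies Conditions 1–3 of Theorem 3.*

To prove this, we replace $\Pi$ by a set $\Pi^h$ of TGDs that reasons by cases. A *case* records literals about a hypothetical model of $\Pi$. A query may have different witnesses in different cases. We therefore also create *decision lists*, each of which denotes the object attached to the first true case in the list.

Let $P$ range over the symbols of $\Pi$, and let $L,L'$ range over the literal symbols $P$ and $\neg P$. Write $\bar L$ for the complement of $L$. We introduce symbols $Add_L$ and abbreviate $Add_L(c,\bar x,c)$ by $c\Vdash L(\bar x)$.

As with $Dom$, the abbreviations $Pos(x)$ and $Obj(x)$ say that $x$ occurs in a position place, or an object place, of an input fact. The conjunction $Sort_L(\bar x)$ applies the appropriate one to each argument of $L$.

The following rules generate cases and lists.
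$$\begin{array}{ll}
\text{(H1)}& Dom(x)\to\exists c\exists l\,(Top(c)\wedge Case(c)\wedge Nil(l)\wedge List(l))\\
\text{(H2)}& Case(c)\wedge Sort_L(\bar x)\to\exists c'\,(Add_L(c,\bar x,c')\wedge Case(c'))\\
\text{(H3)}& Add_L(c,\bar x,c')\to c'\Vdash L(\bar x)\\
& c\Vdash L(\bar x)\wedge Add_{L'}(c,\bar y,c')\to c'\Vdash L(\bar x)\\
\text{(H4)}& List(l)\wedge Case(c)\wedge Obj(x)\to\exists l'\,(App(l,c,x,l')\wedge List(l'))\\
\text{(H5)}& App(l,c,x,l')\to App(l',c,x,l')\\
& App(l,c,x,l)\wedge App(l,d,y,l')\to App(l',c,x,l')
\end{array}$$
Next, $Open(l,c)$ says that $l$ has no value in case $c$, and $Is(l,c,x)$ says that its value is $x$.
$$\begin{array}{ll}
\text{(H6)}& Nil(l)\wedge Case(c)\to Open(l,c)\\
& Open(l,c)\wedge App(l,d,x,l')\wedge c\Vdash L(\bar y)\wedge d\Vdash\bar L(\bar y)\to Open(l',c)\\
& Open(l,c)\wedge App(l,c,x,l')\to Is(l',c,x)\\
& Is(l,c,x)\wedge App(l,d,y,l')\to Is(l',c,x)\\
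& Obj(x)\wedge Case(c)\to Is(x,c,x)
\end{array}$$
The last rules discard impossible cases and assert what holds in every case. In (H7), $P$ is an input symbol and $\bigwedge_i\alpha_i\to\bigvee_j\gamma_j$ is a rule of $\Pi$.
$$\begin{array}{ll}
\text{(H7)}& P(\bar x)\wedge c\Vdash\neg P(\bar x)\to Bad(c)\\
& \bigwedge_i(c\Vdash\alpha_i)\wedge\bigwedge_j(c\Vdash\neg\gamma_j)\to Bad(c)\\
\text{(H8)}& c\Vdash Q(\bar x)\wedge\bigwedge_iIs(l_i,c,x_i)\to F_Q(\bar l,c)\\
& Bad(c)\wedge\bigwedge_iIs(l_i,c,x_i)\to F_Q(\bar l,c)\\
\text{(H9)}& Add_L(c,\bar x,c')\wedge Add_{\bar L}(c,\bar x,c'')\wedge F_Q(\bar l,c')\wedge F_Q(\bar l,c'')\to F_Q(\bar l,c)\\
& Top(c)\wedge F_Q(\bar l,c)\to Q(\bar l)
\end{array}$$
Let $\Pi^h$ consist of (H1)–(H9).

**Lemma 10.**

1. *Let $(D,q)$ be legal with $q$ a BCQ, and let $B\supseteq D$ be a finite set of input facts. If every model of $\Pi$ containing $B$ satisfies $q$, then so does every model of $\Pi^h$ containing $B$.*
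2. *For each finite model of $\Pi$ there is a finite model of $\Pi^h$ with the same input facts and the same $\mathscr Q$-facts.*
3. *$\Pi^h$ satisfies (A3).*

*Proof of Theorem 9.* Conditions 1–3 are necessary by the argument for Theorem 3. The models of a set of TGDs are closed under products, and so are the finite models. A product of models refuting $p$ and $q$ respectively refutes $p\vee q$. So query constructivity is necessary for both ontologies.

Conversely, suppose that the conditions of Part 1 hold. By query constructivity, it suffices to verify (A1) for BCQs. Thus (A1) passes from $\Pi$ to $\Pi^h$ by Lemma 10(1), with $B$ the union of $D$ and the trace. Properties (A2a) and (A2b) pass by Lemma 10(2), and (A3) is Lemma 10(3). Hence $\Pi^h$ is adequate, and Proposition 8 applies.

For Part 2, apply Part 1 to $(O^\vee,O'^\vee)$, using Lemma 2. ∎

The set of all legal pairs is always an admissible choice of $O'$, with $f$ nowhere defined. This choice recovers Theorems 6, 8 and 13 of Zhang (2021), since closure under database homomorphisms follows from $(*)$.

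The choice $O=\emptyset$ characterizes finite entailment alone. For example, a CQ-ontology is the set of finite consequences of a finite set of TGDs iff it is closed under constant substitutions and has recursively bounded countermodels.

### First-order Ontologies

Let $\Phi$ be a relational first-order sentence without constants, possibly with equality. Here we use ordinary first-order semantics, so distinct constants of $D$ may denote the same element.

For a model $\mathfrak A$ of $D\cup\{\Phi\}$, regard its elements as nulls. Let $\pi$ fix these and send each $a\in adom(D)$ to $a^{\mathfrak A}$. The instance
$$I_{\mathfrak A}=\{Q(\bar t):Q\in\mathscr Q,\ \pi(\bar t)\in Q^{\mathfrak A}\}$$
satisfies the same $\mathscr Q$-BCQs over $adom(D)$ as $\mathfrak A$.

**Corollary 11.** *For every such $\Phi$ there is one finite set of TGDs that agrees with $\Phi$ on all legal pairs with a BCQ, both over all models and over finite models.*

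*Proof.* We check Conditions 1–3. Closure under substitutions follows by reinterpreting each $c$ as $\tau(c)$. Entailment is recursively enumerable and implies finite entailment. A search through finite structures $\mathfrak A$ yields the countermodels $I_{\mathfrak A}$. Now apply Theorem 9(2). ∎

## 5 Finitely Controllable Rule Sets

### Characterization

**Theorem 12.** *Consider the following properties of an ontology: it is decidable, it is closed under constant substitutions, and it has recursively bounded countermodels.*

1. *A CQ-ontology is defined by a finitely controllable finite set of TGDs iff it has these properties.*
2. *A UCQ-ontology is defined by a finitely controllable finite set of DTGDs iff it has these properties.*
3. *A UCQ-ontology is defined by a finitely controllable finite set of TGDs iff it has these properties and admits query constructivity.*

Putting $O=O'$ in Theorems 3 and 9 only makes the two semantics agree on legal pairs. Finite controllability requires more. A database may contain arbitrary machine configurations and cycles of worlds, and a query may inspect the computation. The next proposition deals with this.

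**Proposition 13.** *If $O=O'$ and $\Gamma$ is adequate, then $\Sigma(\Gamma)$ is finitely controllable.*

*Proof.* Let $E$ be a database and $p$ a UCQ over the schema of $\Sigma(\Gamma)$. Let $I$ be a model of $E\cup\Sigma(\Gamma)$ over this schema that refutes $p$. Let $r\ge1$ bound the number of atoms in a disjunct of $p$.

After renaming terms outside $E$ and $p$, we may assume that (W1) has constant witnesses in $I$. Call the sink witness $s$. Let $C$ consist of $adom(E)$ and the two witnesses, and replace $E$ by the larger database $I|_C$. Put $D=E|_{\mathscr D}$ and $A=adom(D)$.

*The worlds.* To each world of $E$, attach a fresh tree of worlds of depth $r$, with one child for each label in $A$. If $A$ is empty, nothing is attached. By (W2), the identity on $C$ extends to a homomorphism $\iota$ from $E$ and these trees to $I$.

Let $v$ be a node at depth $r$. We claim that there is a template $(D,M_v)$ such that
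$$Y\to_A I\langle\iota(v)\rangle\quad\text{for all }Y\subseteq M_v\text{ with }|Y|\le r.\tag{$\dagger$}$$
Consider, up to variable renaming, the $\mathscr Q$-BCQs with at most $r$ atoms and constants in $A$ that are false in $I\langle\iota(v)\rangle$. If there are none, any template for $D$ works. Otherwise, their disjunction lies outside $O(D)=O'(D)$ by Lemma 5. Some template refutes this disjunction and therefore satisfies $(\dagger)$.

Take $n_v$ from (A2b) for $(D,M_v)$, and attach a fresh copy of $T_{n_v}(A)$ with top node $v$. Doing this for every $v$ gives a finite instance $K_0\supseteq E$ that satisfies (W1) and (W2).

Call a term of $K_0$ *shallow* unless it is a deep node of one of these copies. Predecessors of shallow terms are shallow. The fresh shallow nodes form trees, so (W2) lets us extend $\iota$ to all shallow terms.

*The model.* Form $K$ as in Step 1 of the assembly, and let $w$ be shallow. The facts of $K$ indexed by $w$ lie in $E$ or are derived from facts over shallow terms. Since $I$ satisfies (W3) and (W4), $\iota$ extends to the new nulls so that it maps all these facts into $I$.

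By (A3), choose a finite $N_w$ and extend $\iota$ to a homomorphism from $N_w$ to $I[\iota(w)]$. Fresh worlds occur in $K[w]$ only in position places of input facts. Hence they do not occur in $N_w|_{\mathscr Q}$.

For a deep node $w$ in the copy at $v$, use Lemma 7 and (A2b). They give a finite $N_w$ and a homomorphism $g_w:N_w|_{\mathscr Q}\to_A M_v$. Every term of $N_w|_{\mathscr Q}$ is in $A$ or is private to $w$.

Lemma 6 now yields a finite model $J$ of $E\cup\Sigma(\Gamma)$, all of whose constants lie in $C$. We show that $X\to_C I$ for every $X\subseteq J$ with $|X|\le r$. It follows that $J$ refutes $p$.

*A gap.* Give level $0$ to $C$, give each tree node its depth as level, and give level $r+1$ to the remaining worlds. Each $Next$-edge raises the level by one, or stays within level $0$ or within level $r+1$.

Since $|X|\le r$, there is $d\in\{0,\dots,r\}$ such that $X$ has no edge from level $d$ to level $d+1$. Call the worlds of level greater than $d$ *far*. All deep nodes are far.

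*The map.* Consider the facts $Out_Q(w,\bar x)\in X$ whose index is not far. For each $Q(\bar x)\in X\setminus E$, also consider one fact $Out_Q(w,\bar x)\in J$ with $Root(w)\in E$. Call these facts *critical*. There are at most $r$ of them. Fix an origin $w'$ for each.

For a node $v$ at depth $r$, let $Y_v$ contain $Q(g_{w'}(\bar x))$ for each critical fact $Out_Q(w,\bar x)$ whose origin $w'$ is deep in the copy at $v$. By $(\dagger)$, there is a homomorphism $h_v:Y_v\to_A I\langle\iota(v)\rangle$. Define $g:term(J)\to term(I)$ as follows.

- A far world is sent to $s$.
- A null $x$ private to a deep node $w'$ in the copy at $v$ is sent to $h_v(g_{w'}(x))$ if this is defined, and to $s$ otherwise.
- Every other term $x$ is sent to $\iota(x)$.

*Critical facts.* Let $Out_Q(w,\bar x)$ be critical with origin $w'$. Note that $g(w)=\iota(w)$.

If $w'$ is shallow, then $\iota$ maps the path from $w$ to $w'$ into $I$. By (W6), it suffices to show $Out_Q(\iota(w'),g(\bar x))\in I$. If $w'$ is a sink, this follows from (W7). If $Out_Q(w',\bar x)\in K_0$, that fact lies in $E$ and is fixed by $g$. If $Q(\bar x)\in N_{w'}$, then $\bar x$ consists of terms in $C$ and nulls private to $w'$. So $g(\bar x)=\iota(\bar x)$, and $Q(\iota(\bar x))\in I[\iota(w')]$.

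If $w'$ is deep in the copy at $v$, then the path passes through $v$, because $w$ has level at most $r$. Its part from $w$ to $v$ is mapped into $I$ by $\iota$. Moreover, $Q(g(\bar x))\in I\langle\iota(v)\rangle$ by the choice of $h_v$. Again (W6) applies.

Thus $g$ maps the critical facts into $I$. By the last rule of (W6), it also maps the $\mathscr Q$-facts of $X\setminus E$ into $I$.

*The other facts of $X$.*

- Facts of $E$ are fixed. They include all $\mathscr D$-, $Root$- and $Sink$-facts.
- $All$-facts are preserved, since $All$ holds of every term of $I$.
- A $World$- or $Next$-fact without far worlds is mapped as by $\iota$. By the choice of $d$, any other such fact is mapped to $World(s)$ or to $Next(s,a,s)$ with $a\in A$. These facts lie in $I$.
- A fact whose index is far or is a sink is mapped to a fact indexed by a sink. That fact lies in $I$ by (W7).
- An $Anc$- or $P^+$-fact with any other index $w$ comes from $K$ or from $N_w$, and $w$ is shallow. Its terms lie in $C$, are worlds of level at most that of $w$, or are private to $w$. So $g$ agrees with $\iota$ on it.

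Hence $g(X)\subseteq I$, and $g$ fixes $C$. ∎

*Proof of Theorem 12.* A finitely controllable set that defines $O$ also defines the pair $(O,O)$. By Theorems 3 and 9, $O$ has the stated closure properties and recursively bounded countermodels. Both $O$ and its complement are then recursively enumerable, so $O$ is decidable.

Conversely, apply Propositions 8 and 13 to $(O,O)$, with $\Gamma=\Pi$ for Part 2 and $\Gamma=\Pi^h$ for Part 3. Part 1 follows by applying Part 3 to $O^\vee$. ∎

### The Role of the Bound

Some decidable ontologies lack finite countermodels. For example, let every $O(D)$ consist of the BCQs true in an infinite strict linear order $F$ on nulls. Every finite instance satisfying $O(D)$ also satisfies $\exists x\,F(x,x)$. Even when finite countermodels exist, the recursive bound is a further requirement.

**Proposition 14.** *There is a decidable CQ-ontology, closed under constant substitutions, in which every legal pair outside the ontology has a finite countermodel, but which no finitely controllable finite set of TGDs defines.*

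*Proof.* Let $\mathscr D=\{S\}$ and $\mathscr Q=\{F\}$, both binary. For each $t$ there is a finite graph whose girth and chromatic number exceed $t$ (Erdős 1959). Let $G_t$ be the first one found by exhaustive search, viewed as a symmetric $F$-instance on nulls.

If $D$ has a directed cycle, let $O(D)$ contain all legal BCQs. Otherwise, let $e$ be the length of a longest directed path in $D$. Let $U(D)$ be the disjoint union of one undirected edge and all $G_t$ such that one of the first $e$ Turing machines halts on empty input in exactly $t$ steps. Let $O(D)$ consist of the BCQs true in $U(D)$.

A homomorphism between acyclic databases cannot decrease $e$. So $O$ is an ontology closed under constant substitutions. The finite instance $U(D)$ is a countermodel for every legal $q\notin O(D)$.

If $t\ge n$, any $n$ vertices of $G_t$ induce a forest, which maps to the single edge. To evaluate a query with $n$ variables, we thus need only the graphs $G_t$ with $t<n$. Hence $O$ is decidable.

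Let $D$ be a path of length $e$, and suppose that machine $e$ halts in $t$ steps. A countermodel for $(D,\exists x\,F(x,x))$ has no loops and receives a homomorphism from $G_t$. It therefore has more than $t$ terms and more than $t/2$ facts. A recursive bound would thus decide the halting problem. Now apply Theorem 12. ∎

## 6 Bounded Treewidth Sets

The treewidth of an instance or structure is that of its Gaifman graph. A finite set of TGDs is a *bounded treewidth set* if it has a universal model of finite treewidth on every database (Baget et al. 2011; Ostropolski-Nalewaja and Thomazo 2026). No computable bound on this treewidth is assumed.

**Theorem 15.** *Let $\Phi$ be a relational first-order sentence without constants, and let $O$ be the CQ-ontology it defines. Suppose that for every legal $(D,q)\notin O$, some countable model of $D\cup\{\Phi\}$ of finite treewidth refutes $q$. Then $O$ is defined by a finitely controllable finite set of TGDs.*

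We use a form of the restricted homomorphism dualities of Nešetřil and Ossona de Mendez (2006, 2008). The appendix adapts their argument to countable instances with constants.

**Lemma 16.** *Let $I$ be a $\mathscr Q$-instance of finite treewidth whose constants lie in a finite set $A$, and let $r\ge1$. There is a finite instance $M$, with constants in $A$, such that $I\to_A M$ and $X\to_A I$ for every $X\subseteq M$ with $|X|\le r$.*

*Proof of Theorem 15.* As in Corollary 11, $O$ is recursively enumerable and closed under constant substitutions.

Given a legal pair $(D,q)$, put $A=adom(D)$. Enumerate the pairs $(k,M)$ in which $k$ is a number and $M$ is a finite $\mathscr Q$-instance, with constants in $A$, that refutes $q$. For each, test whether $D\cup\{\Phi\}$ has a countable model $\mathfrak A$ of treewidth at most $k$ with $I_{\mathfrak A}\to_A M$.

This test is effective. The homomorphism can be described by a first-order sentence with one fresh unary symbol for each term of $M$. Given a sentence and $k$, satisfiability in a countable structure of treewidth at most $k$ is decidable (Courcelle 1989; see also Feller et al. 2025).

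If a test succeeds, then $M$ satisfies $O(D)$ because $I_{\mathfrak A}$ does. So $M$ is a countermodel, and we return $|M|$.

Conversely, let $(D,q)\notin O$, and take $\mathfrak A$ from the hypothesis. The treewidth of $I_{\mathfrak A}$ exceeds that of $\mathfrak A$ by at most $|A|$. Apply Lemma 16 with $r$ the number of atoms of $q$. The resulting $M$ refutes $q$, so some test succeeds.

Thus $O$ has recursively bounded countermodels, and is therefore also decidable. Theorem 12 applies. ∎

**Corollary 17.** *Let $\Sigma$ be a bounded treewidth set over a schema $\mathscr S$ of symbols with positive arity. Let $D'$ denote the copy of an $\mathscr S$-database $D$ over fresh symbols $R'$. There is a finitely controllable finite set $\Sigma'$ of TGDs such that*
$$D\cup\Sigma\models q\quad\text{iff}\quad D'\cup\Sigma'\models q$$
*for all nonempty $\mathscr S$-databases $D$ and all $\mathscr S$-BCQs $q$ with constants in $adom(D)$. Conversely, some CQ-ontology is defined by a finitely controllable finite set of TGDs but by no bounded treewidth set.*

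*Proof.* For the first claim, apply Theorem 15 to $\Sigma$ together with the rules $R'(\bar x)\to R(\bar x)$.

For the second, let every $O(D)$ consist of the BCQs true in the grid $\mathbb Z^2$ on nulls, with horizontal and vertical successor relations. The grid maps to the torus $(\mathbb Z/m)^2$, and the two agree on BCQs with fewer than $m$ atoms. So Theorem 12 applies.

A universal model for a rule set defining $O$ receives a homomorphism from every finite square grid. The image maps back to $\mathbb Z^2$. The composite is a translation, so the first homomorphism is injective. The universal model therefore has infinite treewidth. ∎

The renaming in Corollary 17 cannot be dropped. Suppose that a finitely controllable $\Sigma'$ agreed with $\Sigma$ on the databases $D$ themselves. Given a finite model $J$ of $\Sigma'$, regard $J|_{\mathscr S}$ as a database. For each match of a body of $\Sigma$ in it, the instantiated head is a BCQ entailed under $\Sigma$, hence under $\Sigma'$. So $J$ is a model of $\Sigma$. This would make every bounded treewidth set finitely controllable, contrary to Ostropolski-Nalewaja and Thomazo (2026, Theorem 4).

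## 7 Conclusion and Related Work

For disjoint data and query schemas, we have characterized the unrestricted and finite consequences of TGDs and DTGDs jointly, and determined the program expressive power of their finitely controllable fragments. The results concern definability, and we make no claim about the efficiency of the constructed rules. Zhang's (2021) characterization of linear TGDs is neither used nor extended here.

Several ingredients come from earlier work. Finite axiomatization by means of a truth predicate goes back to Kleene (1952) and Craig and Vaught (1958). Generating a model from an enumeration of entailed queries is the method of Zhang, Zhang and You (2016).

Rules (H2)–(H5) adapt the terminating encoding of sets by Carral et al. (2019). Bourgaux et al. (2021) use such sets to remove disjunction for a single goal. Our decision lists, which handle all BCQs at once, imitate the mixing of elements in Boolean-valued models. Folding a tree by remembering a bounded history is a familiar device in proofs of finite controllability (Rosati 2011; Gogacz and Marcinkowski 2017).

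The search for finite countermodels is McKinsey's (1943) argument. Recursively bounded countermodels are a counterpart of effective residual finiteness for groups. Proposition 14 parallels Rauzy's (2020) residually finite group with solvable word problem that embeds in no finitely presented residually finite group.

## References

- Arenas, M.; Gottlob, G.; and Pieris, A. 2014. Expressive languages for querying the semantic web. *PODS*.
- Baget, J.-F.; Leclère, M.; Mugnier, M.-L.; and Salvat, E. 2011. On rules with existential variables: Walking the decidability line. *Artif. Intell.* 175.
- Bárány, V.; Gottlob, G.; and Otto, M. 2014. Querying the guarded fragment. *Log. Methods Comput. Sci.* 10(2).
- Bourgaux, C.; Carral, D.; Krötzsch, M.; Rudolph, S.; and Thomazo, M. 2021. Capturing homomorphism-closed decidable queries with existential rules. *KR*.
- Carral, D.; Dragoste, I.; Krötzsch, M.; and Lewe, C. 2019. Chasing sets: How to use existential rules for expressive reasoning. *IJCAI*.
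- Courcelle, B. 1989. The monadic second-order logic of graphs II: Infinite graphs of bounded width. *Math. Systems Theory* 21.
- Craig, W.; and Vaught, R. L. 1958. Finite axiomatizability using additional predicates. *J. Symb. Log.* 23.
- Erdős, P. 1959. Graph theory and probability. *Canad. J. Math.* 11.
- Feller, T.; Lyon, T. S.; Ostropolski-Nalewaja, P.; and Rudolph, S. 2025. Decidability of querying first-order theories via countermodels of finite width. *Log. Methods Comput. Sci.* 21(2).
- Gogacz, T.; and Marcinkowski, J. 2017. Converging to the chase: A tool for finite controllability. *J. Comput. Syst. Sci.* 83.
- Kleene, S. C. 1952. Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. *Mem. Amer. Math. Soc.* 10.
- McKinsey, J. C. C. 1943. The decision problem for some classes of sentences without quantifiers. *J. Symb. Log.* 8.
- Nešetřil, J.; and Ossona de Mendez, P. 2006. Tree-depth, subgraph coloring and homomorphism bounds. *European J. Combin.* 27.
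- Nešetřil, J.; and Ossona de Mendez, P. 2008. Grad and classes with bounded expansion III: Restricted graph homomorphism dualities. *European J. Combin.* 29.
- Ostropolski-Nalewaja, P.; and Thomazo, M. 2026. Bounded treewidth rulesets are not finitely controllable. arXiv:2611.27461.
- Rauzy, E. 2020. Obstruction to a Higman embedding theorem for residually finite groups with solvable word problem. arXiv:2002.02540.
- Rosati, R. 2011. On the finite controllability of conjunctive query answering in databases under open-world assumption. *J. Comput. Syst. Sci.* 77.
- Rossman, B. 2008. Homomorphism preservation theorems. *J. ACM* 55(3).
- Rudolph, S.; and Thomazo, M. 2015. Characterization of the expressivity of existential rule queries. *IJCAI*.
- Zhang, H. 2021. Characterizing the program expressive power of existential rule languages. arXiv:2112.08136. Conference version with G. Jiang, *AAAI* 2022.
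- Zhang, H.; Zhang, Y.; and You, J.-H. 2016. Expressive completeness of existential rule languages for ontology-based query answering. *IJCAI*.

## Appendix: Detailed Proofs

### Proof of Lemma 1

(1) Since $O(D)$ is closed under conjunction and implication, every finite subset of $O(D)\cup\{\neg q\}$ is satisfiable. By compactness, the whole set is satisfiable. It is equality-free, so it has a countable model in which distinct constants denote distinct elements.

(2) Let $f$ be the bound. Given a legal pair $(D,q)$, put $A=adom(D)$ and let $r$ bound the number of atoms in a disjunct of $q$. We consider only instances whose constants lie in $A$.

Let $\mathcal P$ be the finite set of $\mathscr Q$-BCQs with at most $r$ atoms and constants in $A$, up to variable renaming. The *type* of an instance is the set of members of $\mathcal P$ that it satisfies. Every type is the type of an instance with at most $r|\mathcal P|$ facts, so the types can be listed effectively.

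Let $\Theta$ be the type of $M$. Suppose that instances $M_i$ share no nulls and have types contained in $\Theta$. Then the type of $\bigcup_iM_i$ is also contained in $\Theta$. Indeed, a set of at most $r$ facts of the union splits into parts $X_i\subseteq M_i$. Each part satisfies $X_i\to_A M$, and these homomorphisms combine.

For each type $\Theta$ containing no disjunct of $q$, put $q_\Theta=\bigvee(\mathcal P\setminus\Theta)$. Run the computations of all values $f(D,q_\Theta)$ in parallel. Suppose that one returns $b$. Output the union, with nulls renamed apart, of all instances with at most $b$ facts and type contained in $\Theta$, taking one from each isomorphism class over $A$.

This finite instance contains a countermodel for $(D,q_\Theta)$, so it satisfies $O(D)$. Its type is contained in $\Theta$, so it refutes $q$. In particular, the algorithm halts only if $(D,q)\notin O$.

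Conversely, if $(D,q)\notin O$, let $\Theta$ be the type of a countermodel. Then $(D,q_\Theta)\notin O$, so the algorithm halts. ∎

### Proof of Proposition 4

**(A1).** Let $N$ be a model of $D\cup\Pi$ containing a trace of length $n$. Let $t\le n$ be maximal such that $Go(u_j)\in N$ for all $j<t$. By (P5), $Succ(u_j,u_{j+1})\in N$ for $j<t$.

Represent the number $j$ by $u_j$. Counters never exceed the time. Induction with (P1)–(P3) therefore shows that $N$ contains the configurations and emitted tuples of the machine up to time $t$.

*Case $t<n$.* We show that $N$ satisfies $O'(D)$, and hence $O(D)$. Since $Go(u_t)\notin N$, rule (P4) shows that the machine offers some $m\le t$ at time $t$, and that $Sel(u_m)\in N$. Let $(D_0,M_0)$ be template number $m$. All its $No$- and $Yes$-tuples have been emitted.

By (P9), each $a\in A$ has a number $h(a)\le m$ with $H(u_{h(a)},a)\in N$. Also, $H(u_j,z_j)\in N$ for all $j\le m$.

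If $h(D)\not\subseteq\rho_m(D_0)$, the first rule of (P10) puts all $\mathscr Q$-facts over $A$ into $N$. Then $N$ satisfies every query that is legal for $D$.

Otherwise, $\tau=\rho_m^{-1}\circ h$ maps $D$ into $D_0$. Let $q\in O'(D)$. By $(*)$, $M_0$ satisfies $\tau(q)$. So $h$ extends to the variables of some disjunct of $q$ in a way that maps its atoms into $\rho_m(M_0)$. By the second rule of (P10), sending each variable $v$ to $z_{h(v)}$ matches this disjunct in $N$.

*Case $t=n$.* If the trace is cyclic, (P6) puts all $\mathscr Q$-facts over $A$ into $N$. Together with the first case, this proves the second claim of (A1).

For the first claim, write $(D,q)=(D_e,q_e)$. Choose $\sigma=a_0\cdots a_{n-1}$ so that, for each number $j$ in $\beta_e$, the letter $a_j$ is the constant that was replaced by $j$. Take $n$ greater than the time by which the following finitely many tuples have been emitted:

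- the $Even$- and $Odd$-tuples for the numbers in $\beta_e$ and $\eta_e$;
- the $Atom$- and $Cl$-tuples concerning only subformulas of $\beta_e$ and $\eta_e$.

For a trace with word $\sigma$, rule (P7) gives $Den(u_j,a_j)$ for the relevant even $j$, and $Den(u_j,y_j)$ for the relevant odd $j$. By (P8), $True$ holds successively of the codes of the atoms of $\beta_e$, of $\beta_e$, of $\eta_e$, and of all atoms in some disjunct of $\eta_e$. The last rule of (P8) then gives a match of $q$.

**(A2a) and (A2b).** Let $B$ be an $n$-regular frame. In case (a), $M$ satisfies $O(D)$ and no edge leaves $U_n$. In case (b), $(D,M)$ is template number $m$, and we take $n$ to be a time at which $m$ is offered. In both cases $M$ satisfies $O(D)$.

We first define an interpretation $\nu$ of the natural numbers. Choose $a_j\in A$ arbitrarily wherever regularity does not determine it, and put $\nu(j)=a_j$ for even $j$.

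If $\beta_e$ is true in $D$ under $\nu$, then $(*)$ shows that $M$ satisfies the corresponding substitution instance of $q_e$. Choose $\nu$ on the odd numbers of $\eta_e$ so that $\eta_e$ is true in $M$. Different $e$ use different odd numbers, so these choices are compatible. Send the remaining odd numbers into $A$. Now every sequent coded in $Cl$ is true in $D\cup M$ under $\nu$.

Put $V=U_0\cup\dots\cup U_n$, and let $\lambda(u)=j$ for $u\in U_j$. Define a partial map $g$ by $g(a)=a$ for $a\in A$ and $g(y_u)=\nu(\lambda(u))$ for $u\in V$. In case (b), also put $g(z_u)=\rho_m^{-1}(\lambda(u))$ whenever this is defined.

Let $N$ consist of $B$, the facts $H(u,z_u)$ for $u\in U$, and the following facts, whose position arguments range over $V$:

- $Conf_\ell(t,\bar c)$, if $(\ell,\lambda(\bar c))$ is the configuration at time $\lambda(t)$;
- $X(\bar u)$, if $\lambda(\bar u)$ belongs to the emitted relation $X$;
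- $Succ(u,v)$ if $\lambda(v)=\lambda(u)+1$, and $Lt(u,v)$ if $\lambda(u)<\lambda(v)$;
- $Go(u)$, except when $\lambda(u)=n$ in case (b);
- $Den(u,a_{\lambda(u)})$ if $\lambda(u)$ is even, and $Den(u,y_u)$ if it is odd;
- $True(u)$, if $\varphi_{\lambda(u)}$ is true in $D\cup M$ under $\nu$;
- in case (b), $Sel(u)$ if $\lambda(u)=m$;
- in case (b) and for $a\in A$, $H(u,a)$ if $\lambda(u)=\rho_m(a)$, and $Le(u,a)$ if $\lambda(u)\ge\rho_m(a)$;
- $Q(\bar x)$, if $g$ is defined on $\bar x$ and $Q(g(\bar x))\in M$.

This instance is finite, and its $\mathscr Q$-part has the required properties. It remains to check the rules.

Rules (P1)–(P3) hold because $Start$ and $Succ$ express zero and successor under $\lambda$. For (P4), $Go$ is missing only at time $n$ in case (b), where the offered number is selected. For (P5), an edge leaving a node with $Go$ starts in some $U_j$ with $j<n$, so it ends in $U_{j+1}$. The rules (P6) hold because $Lt$ contains $Succ$ and is a strict order.

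The rules (P7) follow from regularity and the form of the $New$-facts. For (P8), note that $Den(u,x)\in N$ implies $g(x)=\nu(\lambda(u))$, and that all coded sequents are true. The rules (P9) are immediate from the definitions of $H$ and $Le$.

In case (a), the rules (P10) have no matches. In case (b), $R(\bar x)$ and $H(\bar\jmath,\bar x)$ imply $R(\lambda(\bar\jmath))\in\rho_m(D)$, so the first rule has no match. A match of the second satisfies $Q(\lambda(\bar\jmath))\in\rho_m(M)$ and $g(\bar x)=\rho_m^{-1}(\lambda(\bar\jmath))$. Its head therefore lies in $N$.

**(A3).** Let $N$ consist of all facts $\alpha$ over $term(B)$ such that $\iota(\alpha)\in I$ and each term in an object place of $\alpha$ occurs in an object place of $B$. It is finite and contains $B$. The rules of $\Pi$ respect sorts and have no existential variables, so $N$ is a model of $\Pi$. All places of $\mathscr Q$ are object places, which gives the last requirement. ∎

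### Proof of Lemma 10

(1) Let $J\supseteq B$ be a model of $\Pi^h$. List as $\alpha_1,\dots,\alpha_k$ all facts over the schema of $\Pi$ in which each argument occurs in a place of the same sort in $B$.

By (H1), $J$ has a top case $c_\varepsilon$ and an empty list $l_0$. By (H2), we can choose cases $c_\sigma$ for all $\sigma\in\{0,1\}^{\le k}$, where $c_{\sigma1}$ is obtained from $c_\sigma$ by adding $\alpha_{|\sigma|+1}$, and $c_{\sigma0}$ by adding its negation.

Call $\sigma\in\{0,1\}^k$ a *leaf*, and put $N_\sigma=\{\alpha_i:\sigma_i=1\}$. By (H3), $c_\sigma\Vdash\alpha_i$ holds if $\sigma_i=1$, and $c_\sigma\Vdash\neg\alpha_i$ holds otherwise.

If $N_\sigma$ is a model of $\Pi$ containing $B$, choose a match $\theta_\sigma$ of $q$ in it. Otherwise, $N_\sigma$ omits a fact of $B$ or violates a rule. Since $\Pi$ respects sorts, all atoms of the violated rule instance are among the $\alpha_i$. So (H7) gives $Bad(c_\sigma)$. In this case, let $\theta_\sigma$ send all variables to one constant of $D$. Each $\theta_\sigma$ fixes constants.

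For each variable $v$ of $q$, use (H4) to append to $l_0$ the pairs $(c_\sigma,\theta_\sigma(v))$ for all leaves $\sigma$, in a fixed order. Call the result $l_v$. For a constant $a$ of $q$, put $l_a=a$.

Fix a leaf $\sigma$. Every earlier leaf disagrees with it on some literal. By (H6), the list is therefore open in case $c_\sigma$ until the pair for $\sigma$ is appended. It then takes the value $\theta_\sigma(v)$ and keeps it. Together with the last rule of (H6), this gives $Is(l_t,c_\sigma,\theta_\sigma(t))$ for every term $t$ of $q$.

For an atom $Q(t_1,\dots,t_j)$ of $q$, rule (H8) now gives $F_Q(l_{t_1},\dots,l_{t_j},c_\sigma)$ at every leaf. By (H9), this propagates to $c_\varepsilon$, and $Q(l_{t_1},\dots,l_{t_j})\in J$. Thus $J$ satisfies $q$.

(2) Let $N$ be a finite model of $\Pi$. Keep its input facts and $\mathscr Q$-facts, and take fresh nulls $0,1,\bot$. The cases are $0$ and $1$, and the lists are $\bot$ and the terms of $N$. Let $Top$ hold only of $1$, $Bad$ only of $0$, and $Nil$ only of $\bot$. With $x$ and $\bar x$ ranging over $term(N)$, define:

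- $Add_L(c,\bar x,c')$ iff $c'$ is the conjunction of $c$ with the truth value of $L(\bar x)$ in $N$;
- $App(l,c,x,l')$ iff $l'=x$ when $(l,c)=(\bot,1)$, and $l'=l$ otherwise;
- $Open(l,c)$ iff $c=0$ or $l=\bot$;
- $Is(l,c,x)$ iff $c=0$ or $l=x$;
- $F_Q(\bar l,c)$ iff $c=0$ or $Q(\bar l)\in N$.

Rules (H1)–(H4) are immediate. For (H5), note that $App(l,c,x,l)$ holds iff $l\ne\bot$ or $c=0$. This condition holds after appending $(c,x)$ and is preserved by further appending.

Rules (H6)–(H9) hold trivially when $c=0$. When $c=1$, the atom $c\Vdash L(\bar x)$ means that $L(\bar x)$ is true in $N$. In the second rule of (H6), this forces $d=0$, so $l'=l=\bot$. The other rules of (H6) follow directly from the definitions.

Still with $c=1$, the bodies of (H7) have no match, because $N$ is a model of $\Pi$. In the first rule of (H8) we have $\bar l=\bar x$ and $Q(\bar x)\in N$, and the second rule has no match. In the first rule of (H9), one of $c',c''$ equals $1$. The last rule holds by the definition of $F_Q$.

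(3) Chase $B$ with $\Pi^h$. Apply an existential rule only when all rules without existential variables are satisfied, and only to a match whose head is not yet satisfied. The homomorphism $\iota$ extends along every step, since $I$ is a model. We show that the process terminates.

The places of $\Pi^h$ have four sorts: position, object, case and list. The middle arguments of $Add_L$ inherit their sorts from $\Pi$, while the places of $\mathscr Q$ now count as list places. All rules respect these sorts, except that the last rule of (H6) copies an object into a list place. In particular, position and object places only ever hold terms of $B$.

Rule (H1) fires at most once. The nulls created by (H2) form a forest over finitely many roots. Its edges are labelled by pairs $(L,\bar x)$ from a finite set, and each node has at most one child per label.

Suppose that a null is created with label $(L,\bar x)$. By (H3), this null and each of its descendants $c$ satisfy $Add_L(c,\bar x,c)$ before any existential rule is applied to them. The head of (H2) for this label is then already satisfied. So no label repeats along a branch, and the forest is finite.

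Only finitely many terms therefore occur in case places. The same argument applies to (H4), using (H5) and the finitely many labels $(c,x)$. Hence the chase ends in a finite model $N$.

Finally, a term that occurs only in position places can be copied only into position places. So it does not occur in $N|_{\mathscr Q}$. ∎

### Proof of Lemma 16

We use two known facts.

- For all $k$ and $p$, there is a number of colours with which every finite graph of treewidth at most $k$ can be coloured so that any $p$ colour classes induce a subgraph of tree-depth at most $p$ (Nešetřil and Ossona de Mendez 2006).
- Over a finite schema, the finite structures of tree-depth at most $p$ fall into finitely many classes under homomorphic equivalence (see Rossman 2008).

Let $p$ be $r$ times the maximum arity in $\mathscr Q$. By the first fact and compactness, we can colour $term(I)$ with finitely many colours so that every finite set using at most $p$ colours induces tree-depth at most $p$. Refine the colouring so that each constant has its own colour.

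For a set $S$ of at most $p$ colours, let $I_S$ be the subinstance on the terms with these colours, expanded by unary facts recording the colours. By the second fact, some finite $F_S\subseteq I_S$ receives a homomorphism from every finite subinstance of $I_S$: take the union of one representative from each equivalence class that occurs.

Since $F_S$ is finite, compactness gives a homomorphism $f_S:I_S\to F_S$. It preserves colours and hence fixes constants.

Identify two terms of $I$ if they have the same colour and the same image under $f_S$ for every $S$ containing that colour. There are finitely many classes, and each constant is alone in its class. The quotient $M$ is finite, and $I\to_A M$.

Let $X\subseteq M$ have at most $r$ facts, and let $S$ be the set of colours in $X$. Then $|S|\le p$, and $[t]\mapsto f_S(t)$ is well defined on $term(X)$. Every fact of $X$ is the image of a fact of $I_S$, which $f_S$ maps into $I$. Hence $X\to_A I$. ∎
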